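\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S_+}
\newcommand{\cop}{\mathcal{COP}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ep}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Second-order cone descriptions of the complementarity set of a convex semialgebraic cone at generic pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complementarity set $\C(K)$ of a closed convex cone $K\subset\R^n$ is the $n$-dimensional set of orthogonal pairs in $K\times K^*$. Many semialgebraic cones, including the copositive cones of order at least five, have no semidefinite representation. We prove that, nevertheless, for every closed convex semialgebraic cone and near every pair outside an exceptional set of dimension less than $n$, the set $\C(K)$ coincides with the complementarity set of a second-order cone representable cone. There it is described by an independent system of linear equations and bi-linear equations $AW+WA=0$ in auxiliary $2\times2$ matrices.

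At most $n+1$ second-order cone representable cones are needed to reproduce $\C(K)$ near a given compact set of non-exceptional pairs. With exponential cones in place of second-order cones, this last statement holds for all closed convex cones definable in the real exponential field. Examples show that the exceptional set may have dimension $n-1$, and that larger semidefinite blocks do not in general remove it.
\end{abstract}

\noindent\textbf{AMS classification:} 90C25, 90C33, 90C22, 90C31, 14P10

\section{Introduction}\label{S-1}

A closed convex cone $K\subset\R^n$ and its dual cone $K^*$ determine the complementarity set
$$\C(K):=\{(x,s)\in K\times K^*:\ x^\top s=0\}.$$
The inclusion $(x,s)\in\C(K)$ is the only nonlinear part of the optimality conditions of a conic program over $K$. Since $\C(K)$ is a topological manifold of dimension $n$ \cite{RNPA}, one would like to replace this inclusion by independent equations. For positive semidefinite matrices the equation $XU+UX=0$ does so near strictly complementary pairs \cite{AHO}. Other cones may have few bi-linear identities. The cone $\cop(p)$ of copositive $p\times p$ matrices, whose dimension is $p(p+1)/2$, has only $p$ of them \cite{GT}.

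Kostyukova \cite{Kos} proposed to look for bi-linear equations locally and in a larger set of variables. Under strict complementarity and two further assumptions, she described $\C(\cop(p))$ near a given pair by the complementarity equations of several semidefinite blocks, and she proved that these equations are independent. Thus the complementarity set is semidefinite near such a pair, although for $p\ge5$ the cone itself has no semidefinite representation \cite{BKT}.

Whether every convex semialgebraic set has a semidefinite representation was asked by Nemirovski \cite{Nem}, and Helton and Nie \cite{HN} conjectured that it does. Scheiderer \cite{Sch18} disproved this for cones of non-negative polynomials. Further counterexamples are the separable states \cite{Faw21} and certain hyperbolicity cones \cite{OAI}. Second-order cones are weaker still, since they do not represent the semidefinite cone of order three \cite{Faw19}.

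The closest positive results are also due to Scheiderer. Second-order cones represent the closed convex semialgebraic sets in the plane \cite{Sch21}, and the compact ones whose boundary is Nash-smooth with strictly positive curvature \cite{Sch25}. These hypotheses exclude the usual situation in conic optimization. Already in semidefinite programming there are open sets of data for which the solution is a singular boundary point and also lies inside a face of large dimension.

In this paper we show that the phenomenon found in \cite{Kos} occurs at generic pairs for \emph{every} closed convex semialgebraic cone, and that blocks of order two suffice. Outside a semialgebraic subset of $\C(K)$ of dimension less than $n$, the following statements hold.
\begin{itemize}
\item Near each pair, $\C(K)$ is the complementarity set of a second-order cone representable cone. It is locally described by a system
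$$(x,A)\in L,\qquad (s,-W)\in L^\perp,\qquad A_kW_k+W_kA_k=0,\quad k=1,\dots,m,$$
whose Jacobian has full row rank. Here $L$ is a linear subspace and $A_k,W_k$ are symmetric $2\times2$ matrices (Theorem \ref{T-ind}).
\item One second-order cone representable cone reproduces $\C(K)$ near any given compact set of pairs on which $\dim(K\cap s^\perp)$ is constant. Hence $n+1$ cones suffice for an arbitrary compact set of non-exceptional pairs (Theorem \ref{T-main}).
\end{itemize}
We also prove the second statement, with exponential cones, for all closed convex cones definable in the real exponential field. This class contains the log-determinant and quantum relative entropy cones.

These results describe $\C(K)$ and not $K$. The representable cones are not claimed to contain $K$ or to lie in it, and we give no efficient way to find them. In contrast to \cite{Kos}, we use auxiliary variables on both the primal and the dual side.

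Three earlier ideas enter the proofs. The passage from factorizations to lifts is that of Gouveia, Parrilo and Thomas \cite{GPT}. Generic strict complementarity and generic smoothness are known from \cite{PT,BDL,DIL}, and we derive the form of them that we need. The algebraic case of Proposition \ref{P-fact}, without the bound on the number of terms, is in substance \cite[Proposition 3.11]{Sch25}; we give a different, explicit proof that also covers exponentials. The main new steps are the reduction of singular points and large faces to strictly curved slices, the gluing along faces, and the proof of independence.

Section \ref{S-2} fixes notation and states the problem. Section \ref{S-3} contains the auxiliary results. The main theorems are proved in Sections \ref{S-4} and \ref{S-5} and applied in Section \ref{S-6}. Section \ref{S-7} shows that their restrictions are necessary. Two standard lemmas are proved in the appendix.

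\section{Problem statement}\label{S-2}

We write $\mathbb S(p)$ for the space of symmetric $p\times p$ matrices with the inner product $X\bullet U=\operatorname{trace}(XU)$, and $\Sp(p)$ for the semidefinite cone. We identify $\mathbb S(2)$ isometrically with $\R^3$ and use $\bullet$ for the inner product of $\R^3$ as well. The relative interior is denoted by $\ri$.

Two cases will be treated together.
\begin{itemize}
\item In the \emph{algebraic case}, ``definable'' means semialgebraic, $Q:=\Sp(2)$ is the three-dimensional second-order cone, and $\mathcal R_N:=\R[z_1,\dots,z_N]$.
\item In the \emph{exponential case}, ``definable'' means definable with parameters in $(\R,+,\cdot,<,\exp)$, the cone $Q:=\operatorname{cl}\cone\{(e^t,1,t):t\in\R\}$ is the exponential cone, and $\mathcal R_N:=\R[z_1,\dots,z_N,e^{z_1},\dots,e^{z_N}]$.
\end{itemize}
In both cases the structure is o-minimal, and every definable set is a coordinate projection of the zero set of a function from some $\mathcal R_N$. In the exponential case this is Wilkie's theorem \cite{Wil}. We use the basic facts on dimension, definable choice and generic smoothness \cite{BCR,vdD}. In particular, a definable subset of $\R^n$ with empty interior has dimension less than $n$, and so does its closure.

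A cone is called \emph{representable} if it has the form
\begin{equation}\label{lift}
\{x\in\R^n:\ (x,A)\in L\ \text{ for some } A=(A_1,\dots,A_m)\in Q^m\}
\end{equation}
with a linear subspace $L\subset\R^n\times\R^{3m}$. We denote the closure of (\ref{lift}) by $K_L$. It is representable by Lemma \ref{A-dual}.

From now on $K\subset\R^n$ is a closed convex definable cone. Pairs in $\C(K)$ are written as $\omega=(x,s)$, $\omega'=(x',s')$, and so on. We put
$$F(s):=K\cap s^\perp,\qquad G(x):=K^*\cap x^\perp,\qquad \mu(x,s):=x-s.$$
By Moreau's decomposition \cite{Mor}, $\mu$ maps the complementarity set of any closed convex cone homeomorphically onto $\R^n$. Open subsets of $\C(K)$ are always understood in the relative topology.

\begin{definition}
Let $\Lambda\subset\C(K)$ be open. A subspace $L\subset\R^n\times\R^{3m}$ is a \emph{model with $m$ blocks on $\Lambda$} if, for every $(x,s)\in\Lambda$, the system
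\begin{gather}
(x,A)\in L,\qquad (s,-W)\in L^\perp,\label{lin}\\
A_k\in Q,\quad W_k\in Q^*,\quad A_k\bullet W_k=0,\qquad k=1,\dots,m,\label{con}
\end{gather}
has a solution $(A,W)$.
\end{definition}

Our aim is to construct models on a large part of $\C(K)$ and, in the algebraic case, to replace (\ref{con}) by independent bi-linear equations.

\section{Auxiliary constructions and results}\label{S-3}

We say that a function $\sigma$ on a product of two sets has a \emph{factorization with $m$ terms} if
$$\sigma(a,b)=\sum_{k=1}^mA_k(a)\bullet W_k(b),\qquad A_k(a)\in Q,\quad W_k(b)\in Q^*.$$
No continuity is required. The functions that have a factorization are closed under addition and under multiplication by non-negative functions of $a$ alone or of $b$ alone. They include the constant $1$.

\begin{lemma}\label{L-model}
Let $\Lambda\subset\C(K)$ be open.

a) If the function $(\omega,\omega')\mapsto x^\top s'$ has a factorization with $m$ terms on $\Lambda\times\Lambda$, then there is a model with $m$ blocks on $\Lambda$.

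b) Let $L$ be a model on $\Lambda$. For all $(x,s)\in\R^{2n}$ with $x-s$ in the open set $\mu(\Lambda)$,
$$(x,s)\in\C(K)\iff\text{system (\ref{lin}), (\ref{con}) is solvable}\iff(x,s)\in\C(K_L).$$
\end{lemma}

\begin{proof}
a) Let $L$ be spanned by the vectors $(x,A(\omega))$, $\omega\in\Lambda$. The factorization says that $(s',-W(\omega'))\in L^\perp$ for all $\omega'\in\Lambda$. For $\omega'=\omega$ it gives $\sum_kA_k(\omega)\bullet W_k(\omega)=0$, and every summand is non-negative.

b) If $(x,s)\in\C(K)$, then $(x,s)\in\Lambda$ because $\mu$ is injective on $\C(K)$. So the system is solvable.

Let $(A,W)$ be a solution. Then $x\in K_L$ and $x^\top s=\sum_kA_k\bullet W_k=0$. For any $(\tilde x,\tilde A)\in L$ with $\tilde A\in Q^m$ we have $\tilde x^\top s=\sum_k\tilde A_k\bullet W_k\ge0$. Hence $(x,s)\in\C(K_L)$.

Finally, let $(x,s)\in\C(K_L)$, and take $\omega'\in\Lambda$ with $\mu(\omega')=x-s$. We have just shown that $\omega'\in\C(K_L)$. Since $\mu$ is injective on $\C(K_L)$, we get $(x,s)=\omega'\in\C(K)$.
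\end{proof}

An \emph{elementary system} in the variables $z\in\R^N$ is a finite system
\begin{equation}\label{elem}
v_k(z)=\varphi_k(u_k(z)),\qquad k\in I=I_2\cup I_e,
\end{equation}
where $u_k,v_k$ are affine functions, $\varphi_k(t)=t^2$ for $k\in I_2$, and $\varphi_k(t)=e^t$ for $k\in I_e$. In the algebraic case we require $I_e=\emptyset$. Affine equations are included by taking $k\in I_2$ and $u_k=0$. The system is \emph{nonsingular} at a solution $z^0$ if the gradients
$$g_k(z):=\nabla v_k-\varphi_k'(u_k(z))\nabla u_k,\qquad k\in I,$$
are linearly independent at $z^0$. Its solutions near $z^0$ then form an analytic manifold.

\begin{definition}\label{D-reg}
A pair $\omega^0\in\C(K)$ is \emph{regular of size $N$} if there are an elementary system in $N$ variables, an open subset $Z$ of its manifold of nonsingular solutions, and a linear map $z\mapsto(x(z),s(z))$ such that

i) this map embeds $Z$ onto an open neighborhood $\Lambda$ of $\omega^0$ in $\C(K)$;

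ii) the maps $x(\cdot)$ and $s(\cdot)$ have constant rank on $Z$.
\end{definition}

\begin{proposition}\label{P-gen}
There are a number $N_0$ and a closed definable set $\Sigma\subset\C(K)$, $\dim\Sigma<n$, with the following properties. Every pair in $\C(K)\setminus\Sigma$ is regular of size at most $N_0$, and the set-valued map $\omega\mapsto F(s)\times G(x)$ is lower semicontinuous at every such pair.
\end{proposition}

\begin{proof}
Write $\C(K)=\pi(V)$, where $\pi$ is a coordinate projection and $V$ is the zero set of a function from some $\mathcal R_N$. By Lemma \ref{A-strat}, $V$ is a finite union of definable manifolds $V_i$. Each $V_i$ is locally the solution set of one system $f_1=\dots=f_r=0$, $f_j\in\mathcal R_N$, with independent gradients. By Sard's theorem, the critical values of the maps $\mu\pi:V_i\to\R^n$ form a definable set of dimension less than $n$. Let $\Omega$ be the complement of its closure.

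Let $\omega^0\in\C(K)$ and $\mu(\omega^0)\in\Omega$. Take $z^0\in V_i$ with $\pi(z^0)=\omega^0$. Add $\dim V_i-n$ affine equations through $z^0$ so that the system stays nonsingular and $\mu\pi$ becomes a local diffeomorphism on its solution manifold. Then $\pi$ embeds a neighborhood of $z^0$ in this manifold onto a neighborhood of $\omega^0$ in $\C(K)$.

To make the system elementary, compute the $f_j$ step by step, using $4ab=(a+b)^2-(a-b)^2$ and introducing a new variable for each square and each exponential. Each new variable is defined by one equation in terms of earlier ones. So the new manifold is a graph over the old one, and nonsingularity is preserved. The number of variables depends only on $i$. This gives condition i) of Definition \ref{D-reg} and the bound $N_0$.

It follows that $\mu^{-1}:\R^n\to\C(K)$ is analytic on $\Omega$. The points of $\Omega$ near which one of its two components has non-constant rank form a definable nowhere dense set. At all other points of $\Omega$ condition ii) holds.

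The map $\omega\mapsto F(s)\times G(x)$ has a closed graph, so it is continuous outside a meagre set \cite[Theorem 5.55]{RW}. Its set of discontinuities is definable and therefore has dimension less than $n$. We let $\Sigma$ be the closure of the set of all pairs that have been excluded.
\end{proof}

In the next two lemmas $\omega^0=(x^0,s^0)$ is regular of size $N$, and we identify $Z$ with $\Lambda$. This manifold has dimension $n$. Let $n-d$ and $n-e$ be the ranks of $s(\cdot)$ and $x(\cdot)$, respectively.

\begin{lemma}\label{L-face}
Let $\omega=(x,s)\in\Lambda$, and let $T\subset\R^n\times\R^n$ be the tangent space of $\Lambda$ at $\omega$.

a) We have $\dim F(s)=d$, $\dim G(x)=e$, $x\in\ri F(s)$ and $s\in\ri G(x)$. Moreover, $G(x)=K^*\cap F(s)^\perp$, so that $F(s)\times G(x)\subset\C(K)$.

b) The kernels of $ds$ and $dx$ on $T$ are $\spn F(s)\times\{0\}$ and $\{0\}\times\spn G(x)$.

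c) For $(\xi,\eta)\in T$ we have $-\xi^\top\eta\ge0$. Equality implies $\xi\in\spn F(s)$ and $\eta\in\spn G(x)$.
\end{lemma}

\begin{proof}
The fibre of $s(\cdot)$ through $\omega$ is $\Lambda\cap(F(s)\times\{s\})$. By the rank theorem it is a submanifold of dimension $d$. It is also a non-empty relatively open subset of the convex set $F(s)\times\{s\}$. Hence $\dim F(s)=d$, and the fibre is open in $\spn F(s)\times\{s\}$. This gives $x\in\ri F(s)$ and the first kernel in b). The argument for $G(x)$ is symmetric. An element of $K^*$ that vanishes at a relative interior point of $F(s)$ vanishes on $F(s)$, which completes a).

For $\bar x\in F(s)$, the function $\omega'\mapsto\bar x^\top s'$ attains its minimum over $\Lambda$ at $\omega$. Thus $ds(T)\subset F(s)^\perp$, and equality holds by comparison of dimensions. In the same way $s^\top dx=0$ everywhere on $\Lambda$. Taking the exterior derivative of this identity shows that the bilinear form
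$$B\big((\xi,\eta),(\xi',\eta')\big):=-\xi^\top\eta'$$
is symmetric on $T$. It is positive semidefinite because
$$-(x-x')^\top(s-s')=x^\top s'+x'^\top s\ge0\qquad\forall\,\omega'\in\Lambda.$$
If $\xi^\top\eta=0$, then $(\xi,\eta)$ lies in the kernel of $B$. So $\xi$ is orthogonal to $ds(T)=F(s)^\perp$, that is, $\xi\in\spn F(s)$. By b), $(\xi,0)\in T$. Then $(0,\eta)\in T$, and $\eta\in\spn G(x)$.
\end{proof}

Thus the curvature vanishes only along the faces. We now write the primal point as a convex combination of points on slices transversal to the faces.

\begin{lemma}\label{L-slice}
For $i=0,\dots,d$ there are a submanifold $Z_i\subset Z$ and continuous maps $\omega\mapsto z_i(\omega)\in Z_i$ and $\omega\mapsto\theta_i(\omega)>0$, defined near $\omega^0$ in $\C(K)$, with the following properties. Here $z_i^0:=z_i(\omega^0)$.

a) Near $z_i^0$, the manifold $Z_i$ is the solution set of an elementary system in $N$ variables that is nonsingular at $z_i^0$.

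b) The function $z\mapsto x(z)^\top s^0$ on $Z_i$ has its minimum value $0$ at $z_i^0$, and its Hessian there is positive definite.

c) We have $x(z_i(\omega))\in F(s)$ and $x=\sum_{i=0}^d\theta_i(\omega)\,x(z_i(\omega))$.
\end{lemma}

\begin{proof}
Let $P_1$ and $P_2$ be the orthogonal projectors onto $E_1:=\spn F(s^0)$ and $E_2:=\spn G(x^0)$. By Lemma \ref{L-face} b), the spaces $\spn F(s)$ and $\spn G(x)$ depend continuously on $\omega$. For $\omega$ near $\omega^0$ and $\alpha\in E_1$ there are therefore unique vectors
$$\bar x(\omega,\alpha)\in\spn F(s),\quad \bar s(\omega)\in\spn G(x)\qquad\text{with}\quad P_1\bar x=\alpha,\quad P_2\bar s=s^0.$$
They are continuous in $\omega$, and $\bar x$ is linear in $\alpha$.

We claim that $\bar x(\omega,\alpha)\in F(s)$ for $(\omega,\alpha)$ near $(\omega^0,x^0)$. By the rank theorem, $s(\cdot)$ maps a neighborhood of $\omega^0$ onto a manifold $\mathcal M$ of dimension $n-d$. The map $\omega\mapsto(P_1x,s)\in E_1\times\mathcal M$ has an injective differential at $\omega^0$, so it is a local diffeomorphism. Hence $F(s)$ contains a vector with projection $\alpha$, and this vector must be $\bar x(\omega,\alpha)$. Similarly $\bar s(\omega)\in G(x)$. By Lemma \ref{L-face} a), the pair $(\bar x(\omega,\alpha),\bar s(\omega))$ belongs to $\C(K)$. It is close to $\omega^0$, so it belongs to $\Lambda$.

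Fix a sufficiently small simplex in $E_1$, with vertices $\alpha_0,\dots,\alpha_d$, that has $x^0$ in its interior relative to $E_1$. Set
$$Z_i:=\{\omega\in\Lambda:\ P_1x=\alpha_i,\ P_2s=s^0\},\qquad z_i(\omega):=(\bar x(\omega,\alpha_i),\bar s(\omega)).$$
Let $\theta_i(\omega)$ be the barycentric coordinates of $P_1x$. They are positive near $\omega^0$. Since $x=\bar x(\omega,P_1x)$, we obtain c).

We have $z_i^0=(\alpha_i,s^0)$, and $G(\alpha_i)=G(x^0)$ by Lemma \ref{L-face} a). So the tangent space of $\Lambda$ at $z_i^0$ contains $E_1\times E_2$. On this subspace the map $(P_1,P_2)$ is the identity. Therefore the $d+e$ affine equations of $Z_i$ preserve nonsingularity, which proves a). Also, the tangent space of $Z_i$ at $z_i^0$ meets $E_1\times E_2$ only in $0$.

Let $(x(t),s(t))$ be a curve in $Z_i$ that passes through $z_i^0$ at $t=0$ with non-zero velocity. Differentiating $s(t)^\top\dot x(t)=0$ and using Lemma \ref{L-face} c), we get $\ddot x(0)^\top s^0=-\dot x(0)^\top\dot s(0)>0$. This proves b).
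\end{proof}

\begin{proposition}\label{P-fact}
Let system (\ref{elem}) be nonsingular at a solution $z^0\in\R^N$, and let $Y$ be its solution manifold near $z^0$. Suppose that $z^0$ is a critical point of $z\mapsto(c^0)^\top z$ on $Y$ with positive definite Hessian. Then the function
$$\big(z,(z',c)\big)\mapsto c^\top(z-z'),$$
where $z,z'\in Y$ are close to $z^0$, and $c$ is close to $c^0$ and normal to $Y$ at $z'$, has a factorization. In the algebraic case $N(N+1)$ terms suffice.
\end{proposition}

\begin{proof}
Write $c=\sum_k\lambda_kg_k(z')$. The multipliers $\lambda_k$ are continuous functions of $(z',c)$, and we denote their values at $(z^0,c^0)$ by $\lambda_k^0$. For $h\in\R^N$ put $\delta u_k:=\nabla u_k^\top h$ and $\delta v_k:=\nabla v_k^\top h$. For $h=z-z'$ put
$$D_k:=g_k(z')^\top h,\qquad\bar D_k:=-g_k(z)^\top h.$$
Then $c^\top h=\sum_k\lambda_kD_k$. With $\psi(t):=e^t-1-t$, equations (\ref{elem}) give
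\begin{gather}
D_k=\bar D_k=(\delta u_k)^2,\qquad k\in I_2,\label{D2}\\
D_k=e^{u_k(z')}\psi(\delta u_k),\quad\bar D_k=e^{u_k(z)}\psi(-\delta u_k),\quad D_k+\bar D_k=\delta u_k\,\delta v_k,\qquad k\in I_e.\label{De}
\end{gather}
Let $T:=\{h:g_k(z^0)^\top h=0\ \forall k\in I\}$. Taking $z'=z^0$ and $c=c^0$, we see that one half of the Hessian in the hypothesis is
$$q_0(h)=\sum_{k\in I_2}\lambda_k^0(\delta u_k)^2+\frac12\sum_{k\in I_e}\lambda_k^0v_k(z^0)(\delta u_k)^2,\qquad h\in T.$$

\emph{Step 1.} We may assume that there are constants $\nu_k>|\lambda_k^0|$, $k\in I_e$, for which the form
$$q(h):=\sum_{k\in I_2}\lambda_k^0(\delta u_k)^2-\sum_{k\in I_e}\nu_k\,\delta u_k\,\delta v_k$$
is positive definite on $T$. If $I_e=\emptyset$, there is nothing to prove. Otherwise, note that $\delta v_k=v_k(z^0)\delta u_k$ on $T$ for $k\in I_e$. With $\nu_k=|\lambda_k^0|$ we therefore have
\begin{equation}\label{loss}
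q(h)\ge q_0(h)-\frac32\sum_{k\in I_e}|\lambda_k^0|\,v_k(z^0)(\delta u_k)^2,\qquad h\in T.
\end{equation}
Let $\kappa=2^l$. Using new variables, replace each equation $v=e^u$ by
$$w_0=e^{u/\kappa},\qquad w_j=w_{j-1}^2\quad(j=1,\dots,l),\qquad v=w_l,$$
and extend $c$ by zeros. The new system is nonsingular and its manifold is a graph over $Y$. So neither the function to be factorized nor the form $q_0$ changes.

If the old equation had multiplier $\lambda$, then the new exponential equation has multiplier $\lambda\kappa w_0^{\kappa-1}$. Its term in the sum in (\ref{loss}) is
$$|\lambda|\,\kappa\, w_0^{\kappa}\,(\delta u/\kappa)^2=\kappa^{-1}|\lambda|\,v\,(\delta u)^2.$$
Thus the sum is divided by $\kappa$, and $q$ is positive definite on $T$ for large $\kappa$. It stays so when the $\nu_k$ are slightly increased. We keep the old notation for the new system.

\emph{Step 2.} Choose $\rho>0$ so large that the form $q(h)+2\rho\sum_{k\in I}(g_k(z^0)^\top h)^2$ is positive definite on $\R^N$. Denote its matrix by $H^0$. Put $\gamma_k:=\rho\,g_k(z^0)^\top h$ and consider the following quadratic form in $h$:
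$$\sum_{k\in I_2}\lambda_k(\delta u_k)^2-\sum_{k\in I_e}\nu_k\,\delta u_k\,\delta v_k+\sum_{k\in I}\gamma_k\,\big(g_k(z)+g_k(z')\big)^\top h.$$
Its symmetric matrix has the form $H_1(z)+H_2(z',c)$ with continuous summands, and it equals $H^0$ at the base point. By moving a constant matrix from one summand to the other, we arrange that $H_1(z^0)=H_2(z^0,c^0)=H^0/2$.

For $h=z-z'$ we have $(g_k(z)+g_k(z'))^\top h=D_k-\bar D_k$. Together with (\ref{D2}) and (\ref{De}) this gives the identity
\begin{equation}\label{key}
c^\top h=h^\top H_1(z)h+h^\top H_2(z',c)h+\sum_{k\in I_e}\big[(\nu_k+\lambda_k-\gamma_k)D_k+(\nu_k+\gamma_k)\bar D_k\big].
\end{equation}

\emph{Step 3.} The matrices $(e_i+e_j)(e_i+e_j)^\top$, $i\le j$, built from the standard basis vectors, form a basis of $\mathbb S(N)$ with positive definite sum. By a congruence we obtain a basis $\ell_j\ell_j^\top$, $j=1,\dots,N(N+1)/2$, with sum $H^0$. Near the base point, $H_1(z)$ and $H_2(z',c)$ have positive coordinates $a_j(z)$ and $b_j(z',c)$ in this basis. The first two terms in (\ref{key}) are thus
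$$\sum_ja_j(z)(\ell_j^\top z-\ell_j^\top z')^2+\sum_jb_j(z',c)(\ell_j^\top z-\ell_j^\top z')^2.$$
The algebraic case now follows from
\begin{equation}\label{square}
(t-t')^2=\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\bullet\begin{pmatrix}t'^2&-t'\\-t'&1\end{pmatrix}.
\end{equation}

In the exponential case we use $\psi(t-t')=(e^t,1,t)\bullet(e^{-t'},t'-1,-1)$. The second factor lies in $Q^*$ because $\psi\ge0$. Hence $D_k$ and $\bar D_k$, $k\in I_e$, have factorizations. Each of their coefficients in (\ref{key}) is positive at the base point and is a continuous function of $z$ plus a continuous function of $(z',c)$. After moving a constant, both summands are positive nearby. So the last sum in (\ref{key}) has a factorization.

It remains to treat the squares; that exponential cones can express second-order cones is known \cite{CS}. After adding a common constant we may assume $t,t'>0$, and then
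$$(t-t')^2=tt'\big[\psi(\ln t-\ln t')+\psi(\ln t'-\ln t)\big].$$
This completes the proof.
\end{proof}

\section{Models for the complementarity set}\label{S-4}

We first construct a model near one pair, and then near a compact set of pairs.

\begin{theorem}\label{T-loc}
If $\omega^0\in\C(K)$ is regular of size $N$, then there is a model on a neighborhood of $\omega^0$. In the algebraic case it can be chosen with at most $(n+1)N(N+1)$ blocks.
\end{theorem}

\begin{proof}
We use the slices of Lemma \ref{L-slice}. For $s'\in\R^n$ define $c(s')\in\R^N$ by $c(s')^\top z=x(z)^\top s'$.

Let $\omega$ and $\omega'$ be close to $\omega^0$. The function $c(s')^\top z$ is non-negative on $Z_i$, and it vanishes at $z_i(\omega')$ because $x(z_i(\omega'))\in F(s')$. Hence $c(s')$ is normal to $Z_i$ at $z_i(\omega')$, and
$$x^\top s'=\sum_{i=0}^d\theta_i(\omega)\,c(s')^\top\big(z_i(\omega)-z_i(\omega')\big).$$
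By Lemma \ref{L-slice} a) and b), Proposition \ref{P-fact} applies to each of the $d+1\le n+1$ summands. Lemma \ref{L-model} a) gives the model.
\end{proof}

Let $\Sigma$ be the set from Proposition \ref{P-gen}. By Lemma \ref{L-face} a), $\C(K)\setminus\Sigma$ is the disjoint union of the open sets
$$\C_d:=\{(x,s)\in\C(K)\setminus\Sigma:\ \dim F(s)=d\},\qquad d=0,\dots,n.$$

\begin{theorem}\label{T-main}
Let $K\subset\R^n$ be a closed convex cone that is semialgebraic (respectively, definable in the real exponential field). For every $d$ and every compact set $E\subset\C_d$ there is a closed cone $K'\subset\R^n$, representable by second-order (respectively, exponential) cones, such that $\C(K)$ and $\C(K')$ coincide in a neighborhood of $E$ in $\R^{2n}$.

Consequently, for every compact set $E\subset\C(K)\setminus\Sigma$ there are $n+1$ such cones $K_0,\dots,K_n$ with the property that, near each point of $E$, the set $\C(K)$ coincides with one of the sets $\C(K_d)$.
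\end{theorem}

\begin{proof}
We first show that, for any $\omega^0,\omega^1\in\C_d$, the function $x^\top s'$ has a factorization for $\omega$ near $\omega^0$ and $\omega'$ near $\omega^1$.

Suppose that $(x^0)^\top s^1>0$. Take a simplex with vertices $\xi_0,\dots,\xi_n$ that has $x^0$ in its interior and satisfies $\xi_j^\top s^1>0$ for all $j$. If $\beta_j(x)$ are the barycentric coordinates of $x$, then $x^\top s'=\sum_j\beta_j(x)\,\xi_j^\top s'$. All factors are positive nearby, so this yields a factorization.

Suppose now that $(x^0)^\top s^1=0$. Since $x^0\in\ri F(s^0)$, we have $F(s^0)\subset F(s^1)$. These are faces of $K$ of the same dimension, so they are equal. Then $G(x^0)=G(x^1)$ by Lemma \ref{L-face} a). In particular, $\omega^0\in F(s^1)\times G(x^1)$.

By lower semicontinuity at $\omega^1$, we can assign to each $\omega'$ a point
$$\hat\omega=(\hat x,\hat s)\in F(s')\times G(x')$$
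such that $\hat\omega\to\omega^0$ as $\omega'\to\omega^1$. For $\omega'$ near $\omega^1$, Lemma \ref{L-face} a) gives first $\hat\omega\in\C(K)$ and then $\hat x\in\ri F(\hat s)$. Since $\hat x^\top s'=0$, the vector $s'$ is orthogonal to $F(\hat s)$.

Take the slices of Lemma \ref{L-slice} at $\omega^0$, and define $c(s')$ as in the preceding proof. The non-negative function $c(s')^\top z$ on $Z_i$ vanishes at $z_i(\hat\omega)$, because $x(z_i(\hat\omega))\in F(\hat s)$. So $c(s')$ is normal to $Z_i$ at this point, and
$$x^\top s'=\sum_{i=0}^d\theta_i(\omega)\,c(s')^\top\big(z_i(\omega)-z_i(\hat\omega)\big).$$
Since $s^1\in\ri G(x^0)$, we have $s^1-\ep s^0\in K^*$ for some $\ep>0$. Thus $x(z)^\top s^1\ge\ep\,x(z)^\top s^0$ on $Z_i$, and both sides vanish at $z_i^0$. By Lemma \ref{L-slice} b), the function $c(s^1)^\top z$ on $Z_i$ has a positive definite Hessian at $z_i^0$. Proposition \ref{P-fact} with $c^0=c(s^1)$ gives the required factorization.

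Now let $E'\subset\C_d$ be a compact neighborhood of $E$. Cover $E'\times E'$ by finitely many products $\Lambda_j\times\Lambda_j'$ on which factorizations exist. Partition $E'$ according to membership in all the sets $\Lambda_j$ and $\Lambda'_j$. Each product of two parts lies in one of the sets $\Lambda_j\times\Lambda_j'$. Restrict the corresponding factors to these two parts and extend them by zero. Summing over all ordered pairs of parts gives a factorization of $x^\top s'$ on $E'\times E'$.

By Lemma \ref{L-model}, there is a model $L$ on the interior of $E'$, and $K'=K_L$ has the required property. For the last assertion, apply this to the compact sets $E\cap\C_d$.
\end{proof}

\section{Independence of the defining equations}\label{S-5}

In this section $K$ is semialgebraic and $Q=\Sp(2)$. We replace (\ref{con}) by the bi-linear equations
\begin{equation}\label{bil}
A_kW_k+W_kA_k=0,\qquad A_k,W_k\in\mathbb S(2),\quad k=1,\dots,m.
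\end{equation}
Condition (\ref{lin}) amounts to $n+3m$ independent linear equations. So (\ref{lin}), (\ref{bil}) is a system of $n+6m$ equations in $2n+6m$ unknowns. For the models constructed above these equations may be dependent. We show that a model with the least number of blocks is free of this defect at generic pairs.

Call a number $m_0$ \emph{admissible} if every non-empty open subset of $\C(K)$ contains a non-empty open set on which there is a model with at most $m_0$ blocks. By Proposition \ref{P-gen} and Theorem \ref{T-loc}, the number $(n+1)N_0(N_0+1)$ is admissible.

\begin{theorem}\label{T-ind}
Let $K\subset\R^n$ be a closed convex semialgebraic cone, and let $m_0$ be admissible. There is a closed semialgebraic set $\Sigma'\subset\C(K)$, $\dim\Sigma'<n$, such that every $\omega^0\in\C(K)\setminus\Sigma'$ has a neighborhood carrying a model $L$ with $m\le m_0$ blocks and the following properties.

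i) At $\omega^0$, system (\ref{lin}), (\ref{con}) has exactly one solution $(A^0,W^0)$, and all matrices $A_k^0,W_k^0$ have rank one.

ii) The Jacobian of (\ref{lin}), (\ref{bil}) at $(\omega^0,A^0,W^0)$ has full row rank $n+6m$.

iii) The projection $(x,s,A,W)\mapsto(x,s)$ maps a neighborhood of this point in the solution set of (\ref{lin}), (\ref{bil}) diffeomorphically onto a neighborhood of $\omega^0$ in $\C(K)$.
\end{theorem}

\begin{proof}
Call a pair \emph{good} if some neighborhood of it carries a model with at most $m_0$ blocks such that, at this pair, no solution of (\ref{lin}), (\ref{con}) has a zero block $A_k$ or $W_k$. A subspace is determined by its orthogonal projector, so this is a first-order condition. Hence the good pairs form a semialgebraic set.

We show that this set is dense. Let $O\subset\C(K)$ be non-empty and open. Among all models on non-empty open subsets of $O$, choose one with the least number $m$ of blocks. Denote it by $L$ and its domain by $\Lambda$. Then $m\le m_0$, and we may shrink $\Lambda$ to a semialgebraic open set.

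Suppose that the pairs in $\Lambda$ admitting a solution with $A_k=0$ contain a non-empty open set. Intersecting $L$ with $\{A_k=0\}$ and deleting block $k$ gives a model with $m-1$ blocks on that set, a contradiction. Suppose the same for solutions with $W_k=0$. Then the image of $L$ under deletion of block $k$ is such a model. So each of these $2m$ semialgebraic sets is nowhere dense, and $\Lambda$ contains a good pair.

Let $\Sigma'$ be the closure of the set of pairs that are not good. Then $\dim\Sigma'<n$. Fix $\omega^0\notin\Sigma'$, a corresponding model $L$, and a solution $(A^0,W^0)$. The matrices $A_k^0,W_k^0\in\Sp(2)$ are non-zero and orthogonal. Hence they have rank one and orthogonal ranges. We claim that
\begin{equation}\label{rigid}
\big(0,(t_kA_k^0)_k\big)\in L\ \Longrightarrow\ t=0,\qquad\big(0,(t_kW_k^0)_k\big)\in L^\perp\ \Longrightarrow\ t=0.
\end{equation}
Indeed, suppose that $t\ne0$ in the first inclusion, and let $|t_j|$ be maximal. The matrices $A_k=(1-t_k/t_j)A_k^0$, together with $W^0$, form a solution with $A_j=0$. This is impossible at a good pair. The second implication is proved in the same way.

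If $(A,W)$ is any solution at $\omega^0$, then $\sum_kA_k\bullet W_k^0=(x^0)^\top s^0=0$. So each $A_k$ is a multiple of $A_k^0$. Since $(0,A-A^0)\in L$, (\ref{rigid}) gives $A=A^0$. Similarly $W=W^0$. This proves i).

To prove ii), append the $n$ equations $x-s=\zeta$ with a parameter $\zeta\in\R^n$. We show that the resulting square system has a nonsingular Jacobian. Let $(\xi,\eta,\delta A,\delta W)$ lie in its kernel, so that $\xi=\eta$. In a suitable orthonormal basis for block $k$ we have $A_k^0=\operatorname{diag}(a_k,0)$ and $W_k^0=\operatorname{diag}(0,w_k)$ with $a_k,w_k>0$. The linearization of (\ref{bil}) is
$$(\delta W_k)_{11}=0,\qquad(\delta A_k)_{22}=0,\qquad w_k(\delta A_k)_{12}+a_k(\delta W_k)_{12}=0.$$
Since $(\xi,\delta A)\in L$ and $(\eta,-\delta W)\in L^\perp$, we obtain
$$\|\xi\|^2=\xi^\top\eta=\sum_k\delta A_k\bullet\delta W_k=-2\sum_k\frac{w_k}{a_k}(\delta A_k)_{12}^2.$$
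Hence $\xi=\eta=0$ and all off-diagonal entries vanish. Thus $\delta A_k$ is a multiple of $A_k^0$, and $\delta W_k$ is a multiple of $W_k^0$. By (\ref{rigid}), $\delta A=\delta W=0$. This proves ii).

By the implicit function theorem, the solutions of (\ref{lin}), (\ref{bil}) near $(\omega^0,A^0,W^0)$ form an analytic manifold with coordinates $\zeta=x-s$. On it the matrices $A_k+W_k$ are positive definite. As in \cite[Proposition A.1]{Kos}, this implies (\ref{con}). Indeed, let $A_kv=\lambda v$ with $\|v\|=1$. Then $\lambda\,v^\top W_kv=0$ by (\ref{bil}), and $\lambda+v^\top W_kv>0$. So $\lambda\ge0$. The same holds for the eigenvalues of $W_k$, and the trace of (\ref{bil}) gives $A_k\bullet W_k=0$.

By Lemma \ref{L-model} b), the solution with coordinate $\zeta$ projects to the unique pair of $\C(K)$ with $x-s=\zeta$. As $\zeta$ runs through a neighborhood of $x^0-s^0$, these pairs fill a neighborhood of $\omega^0$. This proves iii).
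\end{proof}

\section{The copositive cone and conic programs}\label{S-6}

For the cone studied in \cite{Kos}, the number of blocks can be taken polynomial in the order of the matrices. We denote by $X_I$ the principal submatrix of $X$ with index set $I$.

\begin{proposition}\label{P-cop}
For $K=\cop(p)$ the number $(p+1)^6/64$ is admissible. Hence Theorem \ref{T-ind} holds for this cone with at most $(p+1)^6/64$ blocks.
\end{proposition}

\begin{proof}
Here $n=p(p+1)/2$. Let $(X,U)$ be a regular pair. By Lemma \ref{L-face}, $U$ lies in the relative interior of $G(X)=\cone\{tt^\top:t\ge0,\ t^\top Xt=0\}$.

Choose a basis of $\spn G(X)$ among these generators. Subtract a small positive multiple of its sum from $U$ and apply Carath\'eodory's theorem to the remainder. This expresses $U$ as a positive combination of at most $2n$ non-zero generators $t_kt_k^\top$ that span $\spn G(X)$.

Let $I_k$ be the support of $t_k$. The restriction of $t_k$ to $I_k$ is an unconstrained local minimizer of the quadratic form of $X_{I_k}$. So $X_{I_k}$ is positive semidefinite and annihilates it. All nearby vectors of $\ker X_{I_k}$ are positive and give generators of $G(X)$. Hence the orthogonal projector $\Pi_k$ onto this kernel, padded with zeros, lies in $\spn G(X)$. For small $\ep>0$, the matrix $U-\ep\sum_k\Pi_k$ is still a positive combination of the $t_kt_k^\top$. Thus $U=\sum_kU_k$, where $U_k$ is positive semidefinite, is supported on $I_k\times I_k$, and has range $\ker X_{I_k}$.

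Choose $J_k\subset I_k$ such that $X_{J_k}$ is positive definite and $|J_k|=\operatorname{rank}X_{I_k}$. With the indices of $J_k$ listed first, there are a unique matrix $Y_k$ and a unique positive definite matrix $V_k$ such that
$$X_{I_k}=\begin{pmatrix}\mathrm{Id}\\Y_k^\top\end{pmatrix}X_{J_k}\begin{pmatrix}\mathrm{Id}&Y_k\end{pmatrix},\qquad(U_k)_{I_k}=\begin{pmatrix}-Y_k\\\mathrm{Id}\end{pmatrix}V_k\begin{pmatrix}-Y_k^\top&\mathrm{Id}\end{pmatrix}.$$
Make all these choices semialgebraically. Then every non-empty open subset of $\C(K)$ contains a non-empty open set on which the index sets are constant and the matrices are continuous. For two pairs $(X,U)$ and $(X',U')$ in it,
$$X\bullet U'=\sum_k\operatorname{trace}\big(X_{J_k}(Y_k-Y_k')V_k'(Y_k-Y_k')^\top\big).$$
After shrinking the set we can write $X_{J_k}=\sum_ia_i\ell_i\ell_i^\top$ and $V_k'=\sum_jb'_jr_jr_j^\top$ in fixed rank-one bases with positive coefficients, as in Step 3 of Proposition \ref{P-fact}. The $k$-th summand becomes
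$$\sum_{i,j}a_ib'_j\big(\ell_i^\top Y_kr_j-\ell_i^\top Y_k'r_j\big)^2.$$
The orders of $X_{J_k}$ and $V_k$ add up to at most $p$, so this sum has at most $p^2(p+2)^2/64\le(p+1)^4/64$ terms. There are at most $2n\le(p+1)^2$ values of $k$. It remains to apply (\ref{square}) and Lemma \ref{L-model} a).
\end{proof}

This covers open sets of pairs to which the assumptions of \cite{Kos} do not apply. For example, let $H\in\cop(5)$ be the Horn matrix. Its zeros are the non-negative combinations of $\tau_i$ and $\tau_{i+1}$, where $\tau_i=e_i+e_{i+1}$ and indices are taken modulo $5$. Hence $\dim G(H)=10$. The pairs $(DHD,D^{-1}UD^{-1})$, with $D$ positive diagonal and $U\in\ri G(H)$, form a subset of $\C(\cop(5))$ of full dimension $15$. Each vector $H\tau_i$ has four zero entries, while $\tau_i+\tau_{i+1}$ has three non-zero entries. So Assumption jjj) of \cite{Kos} fails at all these pairs.

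We return to a closed convex definable cone $K$, in either of the two cases. The conic program $\min\{c^\top x:Mx=b,\ x\in K\}$, where $M\in\R^{r\times n}$, has the primal-dual optimality system
\begin{equation}\label{kkt}
Mx=b,\qquad M^\top y+s=c,\qquad(x,s)\in\C(K).
\end{equation}

\begin{corollary}\label{C-prog}
For every $M$ there is a closed definable set $\mathcal N\subset\R^r\times\R^n$, $\dim\mathcal N<r+n$, with the following property. Let $\mathcal D$ be a compact set of data $(b,c)\notin\mathcal N$ for which (\ref{kkt}) is solvable.

a) There are representable cones $K_0,\dots,K_n$ such that, for all data in a neighborhood of $\{M\}\times\mathcal D$, system (\ref{kkt}) has a unique solution, and this is also the unique solution when $K$ is replaced by $K_d$ with $d=\dim F(s)$.

b) In the algebraic case, for each $(b,c)\in\mathcal D$, the inclusion in (\ref{kkt}) can be replaced near the solution by equations (\ref{lin}), (\ref{bil}) so that the resulting square system has a nonsingular Jacobian.
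\end{corollary}

\begin{proof}
Let $\Sigma_*:=\Sigma\cup\Sigma'$ in the algebraic case and $\Sigma_*:=\Sigma$ otherwise. Consider the map $\Psi(x,s,y):=(Mx,M^\top y+s)$. Let $\mathcal N$ be the closure of the union of $\Psi(\Sigma_*\times\R^r)$ and the set of critical values of $\Psi$ on the $(n+r)$-dimensional manifold $(\C(K)\setminus\Sigma_*)\times\R^r$. By Sard's theorem, $\dim\mathcal N<r+n$.

For $(b,c)\in\mathcal D$, the map $\Psi$ is a local diffeomorphism at any solution of (\ref{kkt}). So this solution persists, varies continuously and stays isolated under small changes of $(M,b,c)$. The solution set of (\ref{kkt}) is convex for any closed convex cone, so an isolated solution is unique.

The pairs $(x,s)$ that correspond to $\mathcal D$ therefore form a compact subset of $\C(K)\setminus\Sigma_*$. Apply Theorem \ref{T-main} to it. Each of the solutions above is then also an isolated solution for the corresponding cone $K_d$, which proves a).

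For b), use the model of Theorem \ref{T-ind}. A kernel vector of the Jacobian projects to a tangent vector of $\C(K)\times\R^r$ annihilated by $d\Psi$. This projection is zero, and then the whole vector is zero by Theorem \ref{T-ind} ii) and iii).
\end{proof}

When only the objective varies, the models yield outer relaxations. The next statement is a counterpart of Nie's theorem on generic finite convergence of Lasserre's hierarchy \cite{Nie}. Our relaxations are not explicit, but they use only three-dimensional cones and need no genericity of the feasible set.

\begin{corollary}
Let $D\subset\R^n$ be non-empty, compact, convex and definable. There are affine sections $D_1\supset D_2\supset\dots\supset D$ of representable cones such that, for every $c$ outside a definable set of dimension less than $n$, we have $\max_{x\in D_j}c^\top x=\max_{x\in D}c^\top x$ for all large $j$.
\end{corollary}

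\begin{proof}
Let $f(c):=\max_{x\in D}c^\top x$, and let $K\subset\R^{n+1}$ be the epigraph of $f$. The function $f$ is $C^1$ on a dense open definable set. For $c$ in this set and $t>0$, the pairs $\big((c,f(c)),\,t(-\nabla f(c),1)\big)$ are distinct points of $\C(K)$. Since $\dim\Sigma\le n$, for every $c$ outside a definable set of dimension less than $n$ one of these pairs avoids $\Sigma$.

Take a model $L$ near such a pair. For all $c'$ in a small box $B$ around $c$, we have $(c',f(c'))\in K_L$ and $(-\nabla f(c'),1)\in K_L^*$. Since $\nabla f(c')^\top c'=f(c')$, the least $\tau$ with $(c',\tau)\in K_L$ is $f(c')$. Hence
$$D_B:=\{x:\ c'^\top x\le f(c')\ \ \forall c'\in B\}=\big\{x:\ (-x,1)\in\big(K_L\cap(\cone B\times\R)\big)^*\big\}.$$
By Lemma \ref{A-dual}, this is an affine section of a representable cone. It contains $D$ and is exact for all $c'\in B$. Countably many boxes cover the vectors $c$ in question. Let $D_j$ be the intersection of the first $j$ sets $D_B$.
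\end{proof}

\section{Some comments on the restrictions}\label{S-7}

We now show that the restrictions in Theorems \ref{T-main} and \ref{T-ind} cannot be dropped. The following proposition is a local form of Fawzi's theorem \cite{Faw19}.

\begin{proposition}\label{P-no}
Let $a^0,t^0\in\R^3$ be non-zero and orthogonal. There are no semialgebraic maps $A_k,W_k$ with values in $\Sp(2)$ such that $(a^\top t)^2=\sum_{k=1}^mA_k(a)\bullet W_k(t)$ for all $(a,t)$ near $(a^0,t^0)$.
\end{proposition}

\begin{proof}
Suppose that such maps exist. They are smooth and have locally constant matrix rank on dense open sets. Near $(a^0,t^0)$, the manifold $\{a^\top t=0\}$ projects submersively to both factors. So we may move $(a^0,t^0)$ along it and assume that these properties hold near $a^0$ and $t^0$.

Consider an index $k$ for which neither map vanishes. Then both matrices have rank one, and the range of $A_k(a)$ equals $\ker W_k(t)$ whenever $a^\top t=0$. Hence this range has zero derivative along the plane $t^\perp$, for every $t\perp a$ near $t^0$. These planes span $\R^3$, so the range is constant near $a^0$. Then $\ker W_k(t)$ is the same constant line near $t^0$, and the $k$-th term vanishes identically. Thus $(a^\top t)^2$ vanishes on an open set, which is false.
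\end{proof}

For any model we can choose solutions of (\ref{lin}), (\ref{con}) semialgebraically, and they satisfy $x^\top s'=\sum_kA_k(\omega)\bullet W_k(\omega')$. This has the following consequences.

\medskip
\emph{The exceptional set can have dimension $n-1$.} Let $K$ be $\cop(3)$ or $\Sp(3)$, so that $n=6$. The pairs $(aa^\top,tt^\top)$ with $a\ne0$, $t>0$ and $a^\top t=0$ form a five-dimensional subset of $\C(K)$. Near any one of them, all nearby $a$ and all nearby $t$ occur in such pairs. A second-order cone model would therefore give the identity excluded by Proposition \ref{P-no}.

\medskip
\emph{One model cannot serve all face dimensions.} Let $K=\Sp(3)$. Consider strictly complementary pairs $(aa^\top,U)$ and $(X,tt^\top)$ with non-zero orthogonal vectors $a,t$. Both pairs can be chosen outside any given semialgebraic set of dimension less than six. By Proposition \ref{P-no}, no second-order cone model exists on a neighborhood of these two points. So the compact set in the first part of Theorem \ref{T-main} cannot be an arbitrary compact subset of $\C(K)\setminus\Sigma$.

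\medskip
\emph{Larger blocks do not remove the exceptional set.} Here we localize the argument of \cite{Sch18}. Let $K$ be the cone of non-negative polynomials of degree at most six on $\R^3$. Let $f$ be the Motzkin form, a non-negative ternary sextic that is not a sum of squares, and let $\operatorname{ev}_y$ denote evaluation at $y$. The pairs $(f(\cdot-y),\operatorname{ev}_y)$ belong to $\C(K)$.

Suppose that near $(f,\operatorname{ev}_0)$ there is a model with some $\Sp(l)$ in place of $Q^m$. Then
$$f(y'-y)=A(y)\bullet W(y')=\|A(y)^{1/2}W(y')^{1/2}\|^2$$
for small $y,y'$, with $W$ semialgebraic and the Frobenius norm on the right. Fix a point $y$ near which $W^{1/2}$ is analytic. The identity expresses $f$ as a sum of squares of analytic functions near the origin. The terms of lowest degree then express $f$ as a sum of squares of cubic forms, a contradiction.

\section{Conclusion}

The local description by bi-linear equations in extended variables, found in \cite{Kos} for the copositive cone, extends to generic pairs of all closed convex semialgebraic cones when auxiliary variables are allowed on both sides. Blocks of order two suffice, and the equations can be made independent. In this local and generic sense, Nemirovski's question has a positive answer already for second-order cones.

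A path of solutions of a one-parameter problem may cross an exceptional set of dimension $n-1$, where second-order cone models need not exist. We do not know whether semidefinite models always exist outside a set of dimension at most $n-2$.

\appendix
\section{Proofs of auxiliary statements}

The first lemma is a known desingularization argument; compare \cite{GV,Wil}.

\begin{lemma}\label{A-strat}
Let $V\subset\R^N$ be the common zero set of some functions from $\mathcal R_N$. Then $V$ is a finite union of definable sets, each of which is open in a manifold of the form $\{f_1=\dots=f_r=0,\ \Delta\ne0\}$. Here $f_j\in\mathcal R_N$, and $\Delta$ is an $r\times r$ minor of their Jacobian.
\end{lemma}

\begin{proof}
The ring $\mathcal R_N$ is Noetherian and closed under differentiation. Let $\mathcal I$ be the ideal of all its elements that vanish on $V$. By Noetherian induction we may assume the claim for zero sets with a strictly larger ideal. We may also assume $V\ne\emptyset$.

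Let $r$ be the largest number of elements of $\mathcal I$ whose gradients are independent at some point of $V$. Choose such $f_1,\dots,f_r$ and a minor $\Delta\notin\mathcal I$, say with respect to $z_1,\dots,z_r$. If $r=0$, put $\Delta=1$. Let $Y:=\{f_1=\dots=f_r=0,\ \Delta\ne0\}$. The vector fields
$$\mathcal X_jg:=\det\frac{\partial(f_1,\dots,f_r,g)}{\partial(z_1,\dots,z_r,z_j)},\qquad j=r+1,\dots,N,$$
are tangent to $Y$ and span its tangent spaces. By the maximality of $r$, they map $\mathcal I$ into $\mathcal I$. So for $g\in\mathcal I$ the analytic function $g|_Y$ has zero Taylor series at every point of $V\cap Y$. Since $\mathcal I$ is finitely generated, $V\cap Y$ is open in $Y$. The remaining set $V\cap\{\Delta=0\}$ has a strictly larger ideal.
\end{proof}

\begin{lemma}\label{A-dual}
Polyhedral cones are representable. Finite intersections, duals and closures of representable cones are representable.
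\end{lemma}

\begin{proof}
A half-line is a linear section of $Q$, which gives the claim for polyhedral cones. The claim for intersections follows directly from (\ref{lift}).

For the dual of (\ref{lift}), let $\Phi$ be the smallest face of $Q^m$ that contains all feasible $A$. Then $L$ meets $\R^n\times\ri\Phi$. By conic duality, the dual cone is
$$\{s:\ (s,-W)\in L^\perp\ \text{ for some }W\in\Phi^*\}.$$
Proper faces of $Q$ have dimension at most two and are polyhedral. Hence $\Phi^*$ is a product of polyhedral cones and copies of $Q^*$. In both cases $Q^*$ is linearly isomorphic to $Q$, so the dual cone is representable. The closure is the dual of the dual.
\end{proof}

\end{document}
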